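\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assump}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{Recovering the Known-Parameter Response without Excitation for Linearly Parameterized Strict-Feedback Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study adaptive tracking for disturbance-free strict-feedback systems with exactly measured state and $p$ unknown constant parameters that enter linearly. No parameter bounds or excitation are assumed. We construct a continuously differentiable controller with an arbitrary rate $\lambda>0$ and a gain $\mu$ above an explicit threshold. 1) From every initial plant state, its input equals the known-parameter feedback after a finite time, so the tracking error decays at rate $\lambda$. 2) For bounded references and initial states, parameters in a compact set, and nonlinearities that are uniform in time, the state deviates from the known-parameter trajectory by at most $N$ pulses $\ee^{-\lambda|t-t_i|}$ of height $O(\ln\mu/\mu)$, and all signals are bounded independently of $\mu$. Here $N=p$ for known control directions and $N=3p$ for unknown ones. 3) Among Lipschitz controllers, the number $p$ cannot in general be reduced.
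\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} the parameters of a strict-feedback form (SFF) system are known, \emph{feedback linearization} \cite{Hunt} makes the tracking error decay at any selected exponential rate. When they are unknown, \emph{adaptive backstepping} \cite{KKK} preserves the convergence but in general loses the rate. The adaptive \emph{subsystem-based control} (SBC) of Koivum\"aki et al.\ \cite{SBC} obtains the control law of every subsystem (SS) from one generic equation. Its main theorem \cite[Thm.~IV.1]{SBC} gives bounded parameter errors and global asymptotic tracking, with no rate. The parameters are assumed positive with known bounds. Moreover, the regressors contain time derivatives of the fictitious controls, which cannot be computed from the state when the parameters are unknown.

This study replaces asymptotic convergence by a comparison, valid at all times, with the trajectory $x^*$ obtained when the parameters are known:
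\begin{equation}\label{eq:intro}
|x(t)-x^*(t)|\le K\delta\,\frac{\ln\mu}{\mu}\sum_{i=1}^{N}\ee^{-\lambda|t-t_i|},\qquad t\ge0 .
\end{equation}
Here $\delta$ is the initial parameter error and $\mu$ is an adaptation gain. If the nonlinearities are uniform in time (Assumption~\ref{as:2}), one constant $K$ serves all references and initial states with a given bound, all parameters in a given compact set, and all admissible $\mu$. Thus excitation determines \emph{when} the learning transients occur, but it does not enter the bounds on their number, height or decay.

Several earlier designs relax excitation. Composite learning backstepping gives exponential convergence under interval or partial interval excitation, with constants that depend on the excitation level \cite{Shi}. A spectral decomposition of the stored data gives asymptotic tracking for SFF systems with no excitation \cite{Shen}. Growing gains give exponential regulation \cite{Song}. Transient bounds that improve with the gains are found in \cite{KKK,Step}. Prescribed performance control \cite{BR} covers more general uncertainty and can be combined with asymptotic tracking \cite{RISE}; it confines the error to a funnel rather than reproducing the known-parameter response. We are not aware of an earlier estimate of the form \eqref{eq:intro}.

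The closest work is the regulation-triggered least-squares method of Karafyllis, Kontorinaki and Krsti\'c \cite{KK,BaLSI}; see \cite{Shen2} for unknown control coefficients. In \cite{BaLSI} the estimate jumps at most $p$ times, after which the plant follows a nominal closed loop. We borrow the idea that each learning event uses up one dimension of the parameter space. That controller is hybrid, its update map is discontinuous, and its theorems concern regulation. We also use the swapping filters of \cite{KKK}, the classical identity between the least-squares error and the covariance matrix (see, e.g., \cite{Ortega}), and the idea of Lozano and Zhao \cite{Lozano} of avoiding singular estimates by a correction along the covariance with hysteresis.

The main contribution is Theorem~\ref{thm:main}, which proves \eqref{eq:intro} with $N=p$, the number of parameters, for known control directions, and with $N=3p$ for unknown ones. Its main tool is a least-squares estimator with a \emph{negative} forgetting factor and a smooth spectral cutoff. The estimator has bounded states, and it is exponentially close to a constant away from $N$ short intervals. Proposition~\ref{prop:sharp} shows that $p$ pulses are necessary. As in \cite{SBC}, disturbances and measurement noise are not considered.

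Section~\ref{sec:problem} states the problem and Section~\ref{sec:method} gives the controller. Section~\ref{sec:stab} proves the main theorem, and Section~\ref{sec:sharp} examines its sharpness. Conclusions are in Section~\ref{sec:concl}, and the lemmas are proved in the appendices.

\section{The Control Problem}\label{sec:problem}

With $\pmb x_k=(x_1,\dots,x_k)$, $x=\pmb x_n$ and $x_{n+1}=u$, the plant of \cite{SBC} is
\begin{equation}\label{eq:plant0}
\theta_{k1}\dot x_k=\sum_{i=2}^{j_k}\theta_{ki}\gamma_{ki}(t,\pmb x_k)+g_k(t,\pmb x_k)x_{k+1},\qquad k=1,\dots,n .
\end{equation}
The functions $g_k,\gamma_{ki}$ are known and $x$ is measured. The $p=\sum_kj_k$ real constants $\theta_{ki}$ are unknown, and $\theta_{k1}\ne0$. Dividing by $\theta_{k1}$ gives
\begin{equation}\label{eq:plant}
\dot x_k=Y_k^Ta_k,\qquad Y_k=[g_kx_{k+1},\gamma_{k2},\dots,\gamma_{kj_k}]^T,\qquad
a_k=\theta_{k1}^{-1}[1,\theta_{k2},\dots,\theta_{kj_k}]^T .
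\end{equation}
We write $a=(a_1,\dots,a_n)\in\mathbb R^p$ and $b_k=a_{k1}$, and abbreviate \eqref{eq:plant} as $\dot x=F(t,x,u,a)$. Two sets $\mathcal A$ of admissible parameters are treated:
\begin{itemize}
\item \emph{Case P (known directions):} $\mathcal A=\{a: b_k>0\ \forall k\}$, and $N:=p$.
\item \emph{Case U (unknown directions):} $\mathcal A=\{a: b_k\neq0\ \forall k\}$, and $N:=3p$.
\end{itemize}
The reference is $x_{1\rm d}$, and $r=(r_0,\dots,r_n)$ with $r_i=x_{1\rm d}^{(i)}$ is available to the controller. Norms are Euclidean, $\iota_i$ is the $i$th unit vector, and differential equations hold almost everywhere.

\begin{assump}\label{as:1}
The functions $g_k,\gamma_{ki}$ are $C^n$ on $[0,\infty)\times\mathbb R^k$ and $g_k\ne0$. The reference is $C^{n-1}$ and $x_{1\rm d}^{(n-1)}$ is locally Lipschitz.
\end{assump}

The next assumption is needed only for uniform estimates. It holds automatically for time-invariant plants.

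\begin{assump}\label{as:2}
For each $R$, the functions $1/g_k$, $g_k$, $\gamma_{ki}$ and their partial derivatives up to order $n$ are bounded on $[0,\infty)\times\{|\pmb x_k|\le R\}$.
\end{assump}

\section{The Proposed Control Method}\label{sec:method}

Section~\ref{ss:base} gives the control for known parameters. Section~\ref{ss:est} attaches an estimator to each SS, and Section~\ref{ss:ad} combines the two.

\subsection{The Baseline Control}\label{ss:base}

For a constant $v\in\mathcal A$, let
$D_v=\partial_t+\sum_{i=0}^{n-1}r_{i+1}\partial_{r_i}+\sum_{k=1}^nY_k^Tv_k\,\partial_{x_k}$
be the derivative along the model with parameter $v$. Fix $\lambda>0$ and define
\begin{equation}\label{eq:rec}
E_0=0,\qquad E_1=r_0-x_1,\qquad E_{k+1}=D_vE_k+\lambda E_k+E_{k-1},\quad k=1,\dots,n .
\end{equation}
Induction gives
\[
E_{k+1}=G_k\,(x_{(k+1)\rm d}-x_{k+1}),\qquad G_k=\prod_{i\le k}v_{i1}g_i,
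\]
where $x_{(k+1)\rm d}$ is a $C^{n-k+1}$ function of $(t,\pmb x_k,r_0,\dots,r_k,v)$. We absorb $r(t)$ into the argument $t$ and put $E=(E_1,\dots,E_n)^T$. The baseline control is $\kappa(t,x,v):=x_{(n+1)\rm d}$.

The triangular map $x\mapsto E(t,x,v)$ has a global $C^1$ inverse $z\mapsto X(t,z,v)$. Under Assumption~\ref{as:2} and a bound on $|r|$, the maps $E,X,\kappa,G_n,F$ are bounded and Lipschitz on compact sets of their arguments other than $t$, uniformly in $t$ and in the reference.

Let $A$ be the tridiagonal $n\times n$ matrix with $-\lambda$ on the diagonal, $1$ above it and $-1$ below it. Since $A+\lambda I$ is skew-symmetric, $|\ee^{At}z|=\ee^{-\lambda t}|z|$. For every input, the error $e:=E(t,x,a)$, whose first entry is $e_1=x_{1\rm d}-x_1$, satisfies
\begin{equation}\label{eq:e}
\dot e=Ae+\iota_nw,\qquad w:=G_n(t,x,a)\,[\kappa(t,x,a)-u].
\end{equation}
The \emph{known-parameter trajectory} is the response from $x(0)$ to $u=\kappa(t,x,a)$, namely
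\[
x^*(t)=X\big(t,\ee^{At}e(0),a\big).
\]

\begin{remark}
Recursion \eqref{eq:rec} is a feedback-linearizing variant of the baseline SBC. The skew symmetry expresses the cancellation of the stability connectors of \cite{SBC}. Only known functions are differentiated in \eqref{eq:rec}, with $v$ frozen.
\end{remark}

\subsection{The Proposed Estimator}\label{ss:est}

Fix a nondecreasing $C^\infty$ function $S$ with $S=0$ on $(-\infty,\frac13]$ and $S=1$ on $[\frac23,\infty)$. Let $\Psi(y)=(1-S(y))/(1-y)$, with $\Psi(y)=0$ for $y\ge\frac23$. Both functions act on symmetric matrices through the eigenvalues, and the resulting matrix functions are $C^\infty$.\footnote{On a bounded set of matrices, a smooth $f$ may be replaced by one with compact support. The formula $f(P)=\int\hat f(\omega)\ee^{\mathrm i\omega P}d\omega$ can then be differentiated under the integral.}

Choose any initial estimate $a^0\in\mathcal A$, with $b_k^0=a^0_{k1}$, and a gain
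\begin{equation}\label{eq:mu}
\mu\ge\max\{3,\,6n\lambda\}.
\end{equation}
The estimators share one scalar, $m=1+\sum_k|Y_k|^2$. The estimator of SS$_k$ has states $\chi_k\in\mathbb R$, $\phi_k,q_k\in\mathbb R^{j_k}$ and a symmetric matrix $P_k$:
\begin{equation}\label{eq:est}
\begin{aligned}
\dot\chi_k&=m(x_k-\chi_k), &\chi_k(0)&=x_k(0),\\
\dot\phi_k&=-m\phi_k+Y_k, &\phi_k(0)&=0,\\
\dot P_k&=-m\big[\mu P_k(I-P_k)+P_k\phi_k\phi_k^TP_k\big], &P_k(0)&=I,\\
\dot q_k&=mP_k\big[\mu q_k+\phi_k\big(x_k-\chi_k-\phi_k^T(a_k^0+q_k)\big)\big],\quad &q_k(0)&=0 .
\end{aligned}
\end{equation}
Its outputs are
\begin{equation}\label{eq:out}
Q_k=S(P_k),\qquad \bar a_k=a_k^0+\Psi(P_k)q_k,\qquad \bar b_k=\iota_1^T\bar a_k,\qquad c_k=\iota_1^TQ_k\iota_1\in[0,1].
\end{equation}

\subsection{The Adaptive Control}\label{ss:ad}

Since $\bar b_k$ may vanish, we correct the estimate before using it:
\begin{equation}\label{eq:ctrl}
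\hat a_k=\bar a_k+\sigma_kQ_k\iota_1,\qquad u=\Pi\,\kappa(t,x,\hat a).
\end{equation}
The first entry of $\hat a_k$ is $\hat b_k=\bar b_k+\sigma_kc_k$. The scalars $\sigma_k$ and $\Pi$ are chosen as follows.

In \emph{Case P}, let $\varrho_k$ be the larger root of $\varrho^2-(\bar b_k-c_kb_k^0)\varrho-c_k(b_k^0)^2=0$, and set
\begin{equation}\label{eq:P}
\sigma_k=b_k^0\,(b_k^0/\varrho_k-1),\qquad \Pi=1 .
\end{equation}
This rule is used on the open set where, for each $k$, $c_k>0$ or $\bar b_k>0$. There the root is simple and positive, and $\hat b_k=\varrho_k$.

In \emph{Case U}, each SS receives one more state $s_k$, with $s_k(0)=0$:
\begin{equation}\label{eq:U}
\begin{aligned}
\sigma_k&=-2b_k^0\,S\big(\sin^2(\pi s_k/2)\big), &
h_k&=\frac{\hat b_k^2}{\bar b_k^2+(\bar b_k-2b_k^0c_k)^2},\\
\dot s_k&=\mu m\big[1-S(|\cos\pi s_k|)\,S(2h_k)\big],\qquad &
\Pi&=\prod_{k=1}^nS(8h_k).
\end{aligned}
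\end{equation}
This rule is used on the open set where $(\bar b_k,c_k)\ne(0,0)$ for each $k$. We put $u=0$ when $\Pi=0$, which holds in a neighborhood of every point where some $\hat b_k$ vanishes.

\begin{remark}
In both cases the closed loop is $C^1$ in its state on the stated open set, and $\hat a(0)=a^0$. The input depends only on $t$, $r$, $x$ and the controller states, so there is no algebraic loop. The design is modular in the sense that every SS uses the same equations.
\end{remark}

\section{Stability Analysis}\label{sec:stab}

Assumption~\ref{as:1} and \eqref{eq:mu} hold throughout. Fix a compact set $\mathcal K\subset\mathcal A$, let $a\in\mathcal K$, and write $\tilde a=a-a^0$ and $\delta=|\tilde a|$. The letter $K$ denotes constants that may change between occurrences. In Lemmas~\ref{lem:id} and~\ref{lem:loc} they depend only on $\mathcal K$, $a^0$, $S$ and the dimensions.

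Let $[0,T_{\max})$ be the maximal interval of existence of the closed-loop solution. We introduce the new time
\[
\tau(t)=\int_0^tm(t')\,dt' ,
\]
and denote $d/d\tau$ of a signal by a prime. Since $m\ge1$, an interval is never longer in $t$ than in $\tau$.

\begin{lemma}\label{lem:id}
The function $\tau$ maps $[0,T_{\max})$ onto $[0,\infty)$. Moreover, $|x'|\le|a|/2$, $|\phi_k|\le\frac12$, $|\phi_k'|\le1$, and
\begin{gather}
P_k=(I+\Omega_k)^{-1},\qquad \Omega_k(\tau):=\int_0^\tau\ee^{\mu(\tau-\varsigma)}\phi_k(\varsigma)\phi_k(\varsigma)^Td\varsigma,\label{eq:Om}\\
x_k-\chi_k=\phi_k^Ta_k,\qquad q_k=(I-P_k)\tilde a_k,\qquad a_k-\hat a_k=Q_k(\tilde a_k-\sigma_k\iota_1),\label{eq:id}\\
|\sigma_k|+|a-\hat a|+(1-\Pi)\le K\delta .\label{eq:lin}
\end{gather}
There is a compact set $\mathcal K_1$ with $\mathcal K\subset\mathcal K_1\subset\mathcal A$, depending on the same data as $K$, such that $\hat a\in\mathcal K_1$ whenever $\Pi>0$.
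\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:est}.\end{IEEEproof}

The next lemma confines the learning to $N$ short intervals.

\begin{lemma}\label{lem:loc}
There is a relatively open subset $\mathcal B$ of the $\tau$-axis $[0,\infty)$, formed by at most $N$ intervals of length at most $K/\mu$, with the following property. Let $[\alpha,\beta]$ be disjoint from $\mathcal B$, and put $v=\hat a(\beta)$ and $\varepsilon_k=\phi_k^T(a_k-v_k)$. Then, for $\tau\in[\alpha,\beta]$,
\begin{equation}\label{eq:loc}
\Pi=1,\qquad |\hat a(\tau)-v|+|\varepsilon(\tau)|\le K\delta\,\ee^{-\mu(\beta-\tau)/3}.
\end{equation}
In Case U, also $0\le s_k\le K$ at all times.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:est}.\end{IEEEproof}

\begin{remark}
The bound \eqref{eq:loc} has no term that decays from the left endpoint $\alpha$. This is the purpose of the spectral cutoff, and it is the reason why no growth condition on the nonlinearities is needed.
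\end{remark}

On such an interval we compare the plant with the model whose parameter is $v$. By \eqref{eq:est}, $\dot\varepsilon_k=-m\varepsilon_k+Y_k^T(a_k-v_k)$. Hence $\xi:=x-\varepsilon$ satisfies $\dot\xi=F(t,x,u,v)+m\varepsilon$. By \eqref{eq:rec}, the vector $z:=E(t,\xi,v)$ then satisfies
\begin{equation}\label{eq:z}
\dot z=Az+d,\qquad d=\partial_xE(t,\xi,v)\big[F(t,x,\kappa(t,x,\hat a),v)-F(t,\xi,\kappa(t,\xi,v),v)+m\varepsilon\big].
\end{equation}

In the next two lemmas, Assumption~\ref{as:2} holds, $|x(0)|\le M$, and $|r(t)|\le M$ almost everywhere. The constants may now depend also on $M$, $\lambda$ and the functions $g_k,\gamma_{ki}$. They never depend on $\mu$.

\begin{lemma}\label{lem:bd}
The state $x$, the input $u$ and all controller states are bounded by $K$, and $|w|\le K\delta$. On every interval $[\alpha,\beta]$ disjoint from $\mathcal B$, we have $|d|\le K\delta\,\ee^{-\mu(\beta-\tau)/3}$.
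\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:loop}.\end{IEEEproof}

The vector $v$ need not be close to $a$. Nevertheless, the input has almost the same effect as the one computed from $a$.

\begin{lemma}\label{lem:J}
Let $[t_-,t_+]$ be a time interval whose image under $\tau$ is disjoint from $\mathcal B$. For $t\in[t_-,t_+]$, the function $J(t)=\int_{t_-}^t\ee^{A(t-t')}\iota_nw(t')\,dt'$ satisfies
\[
|J(t)|\le K\delta\,\frac{\ln\mu}{\mu}\,\ee^{-\lambda(t_+-t)} .
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:loop}.\end{IEEEproof}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Consider the plant \eqref{eq:plant} under Assumption~\ref{as:1}, with the controller \eqref{eq:mu}--\eqref{eq:ctrl} completed by \eqref{eq:P} in Case P and by \eqref{eq:U} in Case U.

(a) For all $a,a^0\in\mathcal A$ and $x(0)\in\mathbb R^n$, the solution exists on $[0,\infty)$ and $\hat a$ is bounded. There is a finite time $T$, depending on the solution, after which $\hat a$ is constant and $u=\kappa(t,x,a)$ almost everywhere. In particular,
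\[
|e(t)|=\ee^{-\lambda(t-T)}|e(T)|,\qquad t\ge T.
\]

(b) Let Assumption~\ref{as:2} hold as well. Fix $\lambda$, $a^0$, $M>0$ and a compact set $\mathcal K\subset\mathcal A$. There is a constant $K$, independent of $\mu$, such that the following holds whenever $a\in\mathcal K$, $|x(0)|\le M$ and $\operatorname{ess\,sup}|r|\le M$. The state, the input and all controller states are bounded by $K$, and there are times $t_1,\dots,t_N\ge0$ with
\begin{equation}\label{eq:main}
|x(t)-x^*(t)|+|e(t)-\ee^{At}e(0)|\le K\,|a-a^0|\,\frac{\ln\mu}{\mu}\sum_{i=1}^N\ee^{-\lambda|t-t_i|},\qquad t\ge0 .
\end{equation}
Here $N=p$ in Case P and $N=3p$ in Case U.
\end{theorem}

\begin{IEEEproof}
(a) Take $\mathcal K=\{a\}$. The estimate is bounded by \eqref{eq:lin}. The set $\mathcal B$ is bounded, so some half-line $[\alpha,\infty)$ is disjoint from it. Define $T$ by $\tau(T)=\alpha$. Letting $\beta\to\infty$ in \eqref{eq:loc} shows that on $[T,T_{\max})$ the estimate equals a constant $v\in\mathcal K_1$, and that $\phi_k^T(a_k-v_k)=0$ there. Thus $\xi=x$ and $d=0$ in \eqref{eq:z}, and $z=E(t,x,v)$ solves $\dot z=Az$.

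If $T_{\max}$ were finite, then $x=X(t,z,v)$, $u$ and $m$ would be essentially bounded on $[T,T_{\max})$. This would make $\tau$ bounded, contrary to Lemma~\ref{lem:id}. Hence $T_{\max}=\infty$.

We have $z_1=e_1$ on $[T,\infty)$. The first $n-1$ rows of $\dot z=Az$ and of \eqref{eq:e} give successively $z_2=e_2,\dots,z_n=e_n$. The last row then gives $w=0$, which proves (a).

(b) The signal bounds are in Lemma~\ref{lem:bd}. In the time $t$, the set $\mathcal B$ has at most $N$ components, each of length at most $K/\mu$. Let the $t_i$ be their left endpoints, adding arbitrary times if there are fewer than $N$. By \eqref{eq:e},
\[
e(t)-\ee^{At}e(0)=\int_0^t\ee^{A(t-t')}\iota_nw(t')\,dt' .
\]
We split this integral over the components of $\mathcal B$ and of its complement that meet $[0,t]$.
\begin{itemize}
\item Since $|w|\le K\delta$, the component of $\mathcal B$ that starts at $t_i$ contributes at most $K\delta\mu^{-1}\ee^{-\lambda(t-t_i)}$.
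\item A bounded component of the complement has the form $[t_-,t_i]$. It contributes $J(t)$ if $t\le t_i$, and $\ee^{A(t-t_i)}J(t_i)$ if $t>t_i$. By Lemma~\ref{lem:J}, the norm is at most $K\delta\mu^{-1}(\ln\mu)\,\ee^{-\lambda|t-t_i|}$ in both cases.
\item On the unbounded component, $w=0$ by the proof of (a).
\end{itemize}
Summing, and using $\ln\mu\ge1$, bounds the second term in \eqref{eq:main}. The first term is bounded by a multiple of the second, because $x=X(t,e,a)$, $x^*=X(t,\ee^{At}e(0),a)$, and $X$ is uniformly Lipschitz on the bounded sets involved.
\end{IEEEproof}

\begin{remark}\label{rem:L1}
In the setting of (b), every $L^q$ norm of $x-x^*$ on $[0,\infty)$, $1\le q\le\infty$, is at most $K\delta\ln\mu/\mu$. Also,
\[
\int_0^\infty|e_1|\,dt\le \frac{|e(0)|}{\lambda}+K\delta\,\frac{\ln\mu}{\mu}.
\]
The bound on $u$ does not depend on $\mu$, so the known-parameter response is recovered as $\mu\to\infty$ without peaking of the input.
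\end{remark}

\section{Comparison and Sharpness}\label{sec:sharp}

We first show that the controller of \cite{SBC} admits no bound like those in Remark~\ref{rem:L1}. Apply it to $\dot x=\theta x+u$ with $x_{1\rm d}\equiv x(0)=\epsilon>0$ and adaptation gain $\rho$. With $\tilde\theta=\theta-\hat\theta$, the closed loop is
\[
\dot e_1=-\lambda e_1-x\tilde\theta,\qquad \dot{\tilde\theta}=\rho\,e_1x,\qquad x=\epsilon-e_1,
\]
as long as the projection is inactive. Let $\delta=|\tilde\theta(0)|$. The derivative of $e_1^2+\tilde\theta^2/\rho$ is $-2\lambda e_1^2$, so $|\tilde\theta|\le\delta$ and $\int_0^\infty e_1^2\,dt\le\delta^2/(2\rho\lambda)$. If $\theta$ lies strictly between its bounds and $\delta\in(0,\lambda]$ is small, the projection therefore stays inactive. LaSalle's principle gives $\tilde\theta\to0$. Integrating $\dot{\tilde\theta}$ yields $\delta\le\rho\epsilon\int_0^\infty|e_1|\,dt+\delta^2/(2\lambda)$, and so
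\[
\int_0^\infty|e_1|\,dt\ge\frac{\delta}{2\rho\epsilon}\to\infty\qquad\text{as }\epsilon\to0 .
\]

Next, we show that $p$ pulses are needed. Let $\gamma\ge0$ be smooth, supported in $[-\frac14,\frac14]$ and equal to $1$ on $[-\frac18,\frac18]$. For $n=1$, $a^0=(1,\dots,1)$ and $L\ge1$, consider
\begin{equation}\label{eq:ex}
\dot x=a_{11}u+\sum_{i=2}^pa_{1i}\,\gamma(x-i+\tfrac12),\qquad x(0)=0,\qquad x_{1\rm d}(t)=\sum_{i=1}^pS(t-iL).
\end{equation}
Here $x^*=x_{1\rm d}$, and $r$ is bounded independently of $L$.

\begin{proposition}\label{prop:sharp}
For each $L\ge1$, let $\dot\zeta=H_L(t,\zeta,x)$, $u=U_L(t,\zeta,x)$ be a controller for \eqref{eq:ex} whose equations and initial state do not depend on $a$. Suppose that, for all $a$ in a fixed neighborhood of $a^0$, the solutions exist on $[0,\infty)$ and stay in a common set on which $H_L$ and $U_L$ are Lipschitz in $(\zeta,x)$, uniformly in $t$ and $L$. Suppose also that
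\[
|x(t)-x_{1\rm d}(t)|\le C|a-a^0|\sum_{i=1}^{N_0}\ee^{-\lambda|t-t_i|},\qquad t\ge0,
\]
where only the $t_i$ may depend on $a$ and $L$. Then $N_0\ge p$.
\end{proposition}

\begin{IEEEproof}
Restrict $a$ to $a^0+\{0,\epsilon\}^p$, with $\epsilon>0$ so small that the hypotheses apply and give $|x-x_{1\rm d}|\le\frac1{16}$.

The solution on $[0,iL]$ does not depend on $a_{1i},\dots,a_{1p}$. For $i\ge2$ this follows from uniqueness, because $x\le i-1+\frac1{16}$ there and the corresponding regressors vanish. For $i=1$, the assumed estimate with $a=a^0$ gives $x=0$, and hence $u=0$, on $[0,L]$. This trajectory solves the closed loop for every $a$.

Take two parameter vectors that differ only in $a_{1i}$, and let $\Delta$ denote the difference of the two solutions. It vanishes at $t=iL$. Put $W_i=[iL,iL+1]$ and $\varpi=\max_{W_i}|\Delta x|$. Gr\"onwall's inequality for $\Delta\zeta$ gives $|\Delta u|\le C_1\varpi$ on $W_i$. Integrating $\Delta\dot x$ over $W_i$ then gives
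\[
\epsilon\,\Big|\int_{W_i}Y_{1i}\,dt\Big|\le C_2\varpi ,
\]
where $Y_{1i}$ is the $i$th regressor along the solution with $a_{1i}=1$, and $C_1,C_2$ do not depend on $L$. For $i=1$ the integral equals $x(L+1)\ge\frac{15}{16}$. For $i\ge2$ it is at least the positive measure of $\{t:|S(t)-\frac12|\le\frac1{16}\}$. Hence $\varpi\ge2c$ for some $c>0$ independent of $L$, and one of the two values of $a_{1i}$ gives $\max_{W_i}|x-x_{1\rm d}|\ge c$.

Choose $a_{11},\dots,a_{1p}$ successively in this way. Later choices do not change the solution on earlier windows, so the error reaches $c$ in all $p$ windows. Each window must then lie within a distance independent of $L$ from some $t_i$. For large $L$ this requires $p$ different times $t_i$.
\end{IEEEproof}

In Case P, the proposed controller satisfies these hypotheses with $N_0=p$. Indeed, by Theorem~\ref{thm:main}(b) and \eqref{eq:id}, its states remain in a fixed compact subset of its domain. The count is therefore exact.

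\begin{remark}
On that compact set, the controller dynamics have Lipschitz constant $O(\mu)$ and the output map has Lipschitz constant $O(1)$. For controllers with these two properties, the height in \eqref{eq:main} is optimal up to the logarithm. To see this, take $\dot x=u+a_{12}$, $x(0)=0$, $x_{1\rm d}=0$, and two values of $a_{12}$ at distance $\epsilon$. The argument above on the window $[0,1/\mu]$ gives $\epsilon/\mu\le C_2\varpi$, with $C_2$ independent of $\mu$.
\end{remark}

\section{Conclusions}\label{sec:concl}

For linearly parameterized SFF systems, the asymptotic convergence in \cite{SBC} was strengthened to exponential tracking at a selected rate. No excitation, parameter bounds, control directions or state derivatives are required. Under Assumption~\ref{as:2} and for bounded data, the whole response follows the known-parameter trajectory up to $N$ pulses of height $O(\ln\mu/\mu)$. The count $N=p$ for known directions is optimal among Lipschitz controllers. We do not know whether $3p$ can be reduced for unknown directions.

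The proofs use the prescribed initial values of the controller and exact data. The estimator amplifies weak information and would amplify noise as well, so no robustness is claimed. A robust version and explicit values of $K$ are left open.

\appendices

\section{Proofs of Lemmas~\ref{lem:id} and~\ref{lem:loc}}\label{app:est}

The index $k$ is omitted when a single SS is considered.

\textit{Proof of Lemma~\ref{lem:id}:}
Since $|Y_k|/m\le\frac12$ and $\phi_k'=-\phi_k+Y_k/m$, the bounds on $x'$, $\phi_k$ and $\phi_k'$ follow. The functions $x_k-\chi_k$ and $\phi_k^Ta_k$ solve the same linear equation with zero initial value, so they coincide.

We have $\Omega'=\mu\Omega+\phi\phi^T$ and $\Omega(I+\Omega)^{-1}=I-(I+\Omega)^{-1}$. Therefore $(I+\Omega)^{-1}$ solves the equation of $P$, which gives \eqref{eq:Om}. Next,
\[
[(I-P)\tilde a]'=\mu P(I-P)\tilde a+P\phi\phi^T\big[\tilde a-(I-P)\tilde a\big],
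\]
so $(I-P)\tilde a$ solves the equation of $q$. As $\Psi(P)(I-P)=I-Q$, we get $\bar a=a-Q\tilde a$, and \eqref{eq:id} follows.

Thus $\bar b$ and $c$ are functions of $(Q,a)$, with $Q$ in the compact convex set $\mathcal Q=\{0\le Q\le I\}$. If $c=0$, then $Q\iota_1=0$ and $\bar b=b$. Hence the compact set $\{(P,(I-P)\tilde a):0\le P\le I\}$ lies in the domain of the controller. If $\tau$ were bounded, then $T_{\max}<\infty$, and $x$, $\chi_k$, $\phi_k$ and $s_k$ would be bounded (note that $0\le s_k'\le\mu$). The solution would stay in a compact subset of the domain, contradicting maximality.

In Case P, $\sigma$ and $\hat a$ are smooth functions of $(Q,a)$ near the compact convex set $\mathcal Q\times\operatorname{conv}(\mathcal K\cup\{a^0\})$, and $\hat b>0$ on this set. This gives $\mathcal K_1$. For $a=a^0$ we have $\varrho=b^0$, so $\sigma=0$ and $\hat a=a^0$ for every $Q$. The mean value theorem in $a$, applied to $\sigma$ and $\partial_Q\hat a$, gives \eqref{eq:lin} and
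\begin{equation}\label{eq:LipQ}
|\hat a(Q,a)-\hat a(\bar Q,a)|\le K\delta\,\|Q-\bar Q\|,\qquad Q,\bar Q\in\mathcal Q .
\end{equation}

In Case U, the denominator of $h$ in \eqref{eq:U} has a positive lower bound on $\mathcal Q\times(\mathcal K\cup\{a^0\})$. Since $\Pi>0$ implies $h>\frac1{24}$, and $\hat a$ is bounded, we obtain $\mathcal K_1$. Define
\begin{equation}\label{eq:hpm}
h^+=\frac{\bar b^2}{\bar b^2+(\bar b-2b^0c)^2},\qquad h^-=1-h^+ .
\end{equation}
These are Lipschitz functions of $(Q,a)$ on the same compact set. If $\cos\pi s\ge\frac13$, then $\sigma=0$ and $h=h^+$. If $\cos\pi s\le-\frac13$, then $\sigma=-2b^0$ and $h=h^-$.

For $a=a^0$ we have $h^+=1/(1+(1-2c)^2)\ge\frac12$. So there is $\delta_0>0$ such that $\delta\le\delta_0$ implies $h^+\ge\frac13$ for all $Q$ and all SSs. In that case $s\equiv0$, $\sigma\equiv0$ and $\Pi\equiv1$, and \eqref{eq:lin} holds. For $\delta>\delta_0$, it holds because its left side is bounded. \hfill$\blacksquare$

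\medskip
\textit{Proof of Lemma~\ref{lem:loc}:}

\emph{Step 1: Transition intervals.} By \eqref{eq:Om},
\begin{equation}\label{eq:mono}
\Omega(\tau_2)\ge\ee^{\mu(\tau_2-\tau_1)}\,\Omega(\tau_1),\qquad\tau_2\ge\tau_1 .
\end{equation}
By the min--max principle, each ordered eigenvalue $\omega_i(\tau)$ of $\Omega$ satisfies the same inequality. It is also continuous and starts at zero. Hence $\mathcal I_i=\{\tau:\frac12<\omega_i(\tau)<2\}$ is empty or an open interval of length at most $(\ln4)/\mu$.

Let $[\alpha,\beta]$ be disjoint from $\mathcal I_1,\dots,\mathcal I_{j_k}$. On it, each $\omega_i$ stays in $[0,\frac12]$ or stays in $[2,\infty)$. So $Q=S((I+\Omega)^{-1})$ is the orthogonal projector onto the eigenvectors with $\omega_i\le\frac12$, and its rank is constant. For a unit vector $\nu$ in the range of $Q(\beta)$ and $\tau\in[\alpha,\beta]$, \eqref{eq:mono} gives
\begin{equation}\label{eq:back}
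\nu^T\Omega(\tau)\nu\le\tfrac12\ee^{-\mu(\beta-\tau)} .
\end{equation}
The left side is at least $2|(I-Q(\tau))\nu|^2$. Orthogonal projectors of equal rank satisfy $\|Q-\bar Q\|=\|(I-Q)\bar Q\|$ \cite[Sec.~2.5]{GVL}. Therefore
\begin{equation}\label{eq:Qd}
\|Q(\tau)-Q(\beta)\|\le\tfrac12\ee^{-\mu(\beta-\tau)/2}.
\end{equation}
The left side of \eqref{eq:back} is also at least $\int_0^\tau(\nu^T\phi)^2d\varsigma$. This integral is at least $|\nu^T\phi(\tau)|^3/3$, because $\nu^T\phi$ is $1$-Lipschitz and vanishes at $0$. Hence $|Q(\beta)\phi(\tau)|^3\le\frac32\ee^{-\mu(\beta-\tau)}$. By \eqref{eq:id} and \eqref{eq:lin},
\begin{equation}\label{eq:epsd}
|\varepsilon_k(\tau)|=\big|\phi(\tau)^TQ(\beta)\big(\tilde a-\sigma(\beta)\iota_1\big)\big|\le K\delta\,\ee^{-\mu(\beta-\tau)/3}.
\end{equation}

\emph{Step 2: Case P.} Let $\mathcal B$ be the union of the $\mathcal I_i$ over all SSs. There are at most $p$ of them, and \eqref{eq:loc} follows from \eqref{eq:LipQ}, \eqref{eq:Qd} and \eqref{eq:epsd}.

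\emph{Step 3: Case U.} Extend each nonempty $\mathcal I_i$ of SS$_k$ to the left by $D/\mu$, and intersect it with $[0,\infty)$. Call the components of the complement of these extended intervals \emph{cores}. If $\tau_1\le\tau_2$ lie in one core, then $[\tau_1,\tau_2+D/\mu]$ meets no $\mathcal I_i$, and \eqref{eq:Qd} gives $\|Q(\tau_1)-Q(\tau_2)\|\le\ee^{-D/2}$. Fix $D$, independently of $\mu$ and of $a\in\mathcal K$, so large that the functions $h^\pm$ in \eqref{eq:hpm} vary by at most $\frac1{12}$ on every core.

On a core that contains $0$ we have $Q=I$, $h^+=\frac12$ and $s=0$. There are at most $j_k$ other cores; consider one of them. Since $h^++h^-=1$, one of $h^\pm$ is at least $\frac13$ throughout the core. If this is $h^+$, the even integers are constant solutions of the scalar equation of $s$ on the core. If it is $h^-$, the odd integers are. By uniqueness, the nondecreasing function $s$ stays in an interval $[l,l+2]$, where $l$ is an integer of that parity. We now remove at most two intervals from the core.
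\begin{itemize}
\item If both $h^\pm\ge\frac1{12}$ throughout, remove the times where $|\cos\pi s|<\frac13$. They form at most two intervals, and $s'=\mu$ on them.
\item If $h^+<\frac1{12}$ somewhere, then $h^+\le\frac16$ and $h^-\ge\frac56$ throughout, and $l$ is odd. Remove the times where $\cos\pi s>-\frac13$. They form at most one interval. On it $s'=\mu$, because either $S(|\cos\pi s|)=0$, or $h=h^+$ and $S(2h)=0$.
\item If $h^-<\frac1{12}$ somewhere, argue symmetrically and remove the times where $\cos\pi s<\frac13$.
\end{itemize}
Each removed interval has length at most $2/\mu$. On every remaining subinterval of a core, $\sigma$ is constant and $h\ge\frac1{12}$, so $S(8h)=1$.

Let $\mathcal B$ be the union of the extended and the removed intervals over all SSs. Its complement is closed, and it consists of at most $\sum_k3j_k=3p$ intervals. On an interval $[\alpha,\beta]$ disjoint from $\mathcal B$, we have $\Pi=1$ and
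\[
\hat a_k(\tau)-v_k=\big(Q_k(\beta)-Q_k(\tau)\big)(\tilde a_k-\sigma_k\iota_1).
\]
Thus \eqref{eq:loc} follows from \eqref{eq:lin}, \eqref{eq:Qd} and \eqref{eq:epsd}. Finally, $s_k$ increases by at most $2$ on each core and by at most $D+\ln4$ on each extended interval, so $s_k\le K$. \hfill$\blacksquare$

\section{Proofs of Lemmas~\ref{lem:bd} and~\ref{lem:J}}\label{app:loop}

\textit{Proof of Lemma~\ref{lem:bd}:}
Let $[\alpha,\beta]$ be disjoint from $\mathcal B$. On it, $\hat a,v\in\mathcal K_1$ and $|\varepsilon|\le K$. By \eqref{eq:loc}, \eqref{eq:z} and the Lipschitz bounds of Section~\ref{ss:base}, for every $R$ there is $C_R$, independent of $\mu$ and of the interval, such that
\begin{equation}\label{eq:dR}
|x|\le R\quad\Longrightarrow\quad|d|\le C_R\,\delta\,\ee^{-\mu(\beta-\tau)/3}.
\end{equation}

Suppose that $|x(\alpha)|\le R_0$. Then $|z(\alpha)|\le Z$, where $Z$ depends only on $R_0$ and the fixed data. Since $x=X(t,z,v)+\varepsilon$, we can choose $R$ so that $|z|\le Z+1$ implies $|x|\le R$. Then choose $D_1>0$ so that $3C_R\,\delta\,\ee^{-D_1/3}<1$ for all $a\in\mathcal K$. As long as $\tau\le\beta-D_1$ and $|z|\le Z+1$, equations \eqref{eq:z} and \eqref{eq:dR}, together with $dt\le d\tau$ and $\mu\ge1$, give
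\[
|z(\tau)|\le Z+C_R\,\delta\int_{-\infty}^{\beta-D_1}\ee^{-(\beta-\varsigma)/3}d\varsigma<Z+1 .
\]
By continuity, $|x|\le R$ for $\alpha\le\tau\le\beta-D_1$. On the rest of the interval we use $|x'|\le|a|/2$. Hence
\[
|x|\le\max\{R_0,R\}+D_1\max_{a\in\mathcal K}|a|/2\qquad\text{on }[\alpha,\beta].
\]
This bound does not depend on $\mu$, $\alpha$ or $\beta$, so it also applies to an unbounded interval disjoint from $\mathcal B$.

The complement of $\mathcal B$ has at most $N+1$ components. On each component of $\mathcal B$, the state moves by at most $K$, again because $|x'|\le|a|/2$. Starting from $|x(0)|\le M$ and applying the above bound at most $N+1$ times gives $|x|\le K$.

The bounds on $u$ and on the controller states now follow from Lemmas~\ref{lem:id} and~\ref{lem:loc}, and the bound on $d$ follows from \eqref{eq:dR}. Finally,
\[
w=G_n\big[(1-\Pi)\,\kappa(t,x,a)+\Pi\,\big(\kappa(t,x,a)-\kappa(t,x,\hat a)\big)\big],
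\]
where the last term is absent if $\Pi=0$. Thus $|w|\le K\delta$ by \eqref{eq:lin}. \hfill$\blacksquare$

\medskip
\textit{Proof of Lemma~\ref{lem:J}:}
Define $v$, $\varepsilon$, $z$ and $d$ for the interval $[\tau(t_-),\tau(t_+)]$, and put
\[
y=e-z=E(t,x,a)-E(t,x-\varepsilon,v).
\]
By \eqref{eq:e}, \eqref{eq:z} and Lemmas~\ref{lem:id}--\ref{lem:bd},
\begin{equation}\label{eq:y}
\dot y=Ay+\iota_nw-d,\qquad y_1=-\varepsilon_1,\qquad|y|+|w|\le K\delta .
\end{equation}
Fix $t\in[t_-,t_+]$ and let $\eta=\ee^{-\mu(t_+-t)/(3n)}\in(0,1]$. Since $d\tau\ge dt$, the same lemmas give $|y_1|+|d|\le K\delta\eta^n$ on $[t_-,t]$. We claim that
\begin{equation}\label{eq:Jeta}
|J(t)|\le K\delta\eta .
\end{equation}

If $t-t_-\le\eta$, this follows from $|w|\le K\delta$. Otherwise we use an interpolation argument of Landau--Kolmogorov type. Take any window $[t_0,t_0+\eta]\subset[t_-,t]$, and let $f(\varsigma)=\iota_1^T\ee^{A\varsigma}y(t_0)$ for $0\le\varsigma\le\eta$. Since $\iota_1^TA^i\iota_n=0$ for $i<n-1$, we have $|\iota_1^T\ee^{A\varsigma}\iota_n|\le K\varsigma^{n-1}$. Variation of constants in \eqref{eq:y} therefore gives $|f|\le K\delta\eta^n$.

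Also $|f^{(n)}|\le K\delta$, so the Taylor polynomial of $f$ of degree $n-1$ is bounded by $K\delta\eta^n$ on $[0,\eta]$. Rescaling to $[0,1]$ and using the equivalence of norms on polynomials of degree less than $n$, we obtain
\[
|\iota_1^TA^iy(t_0)|\le K\delta\eta^{n-i}\le K\delta\eta,\qquad i=0,\dots,n-1 .
\]
The rows $\iota_1^TA^i$ form a triangular matrix with unit diagonal. Thus $|y(t_0)|\le K\delta\eta$, and by \eqref{eq:y} also $|y(t_0+\eta)|\le K\delta\eta$. The choices $t_0=t_-$ and $t_0=t-\eta$ give $|y(t_-)|+|y(t)|\le K\delta\eta$. Now \eqref{eq:Jeta} follows from
\[
J(t)=y(t)-\ee^{A(t-t_-)}y(t_-)+\int_{t_-}^t\ee^{A(t-t')}d(t')\,dt',
\]
in which the integral is at most $K\delta\eta^n/\lambda$.

Finally, let $\ell=6n(\ln\mu)/\mu$. If $t_+-t\ge\ell$, then $\mu\ge6n\lambda$ gives
\[
\eta=\big(\ee^{-\mu(t_+-t)/(6n)}\big)^2\le\mu^{-1}\ee^{-\lambda(t_+-t)},
\]
and the lemma follows from \eqref{eq:Jeta}. If $t_+-t<\ell$, then
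\[
|J(t)|\le\big|J(\max\{t_-,t_+-\ell\})\big|+K\delta\ell\le K\delta\,\frac{\ln\mu}{\mu}.
\]
In this case $\ee^{-\lambda(t_+-t)}\ge\ee^{-6n\lambda}$, so the lemma holds as well. \hfill$\blacksquare$

\end{document}
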